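\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cons}{\mathsf{cons}}
\newcommand{\cred}{\mathsf{cred}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\stab}{\mathsf{stab}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{When Is Rejection Harder Than Acceptance?\\
A Treewidth Dichotomy for Rejection Conditions}
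\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rejection conditions ask for an extension of an argumentation framework whose
attached constraints are unsatisfiable. For propositional conditions, the known
algorithms are doubly exponential in the treewidth~$k$. We determine which
conditions cause this cost, for every finite constraint language over a finite
domain and for conflict-free, admissible, complete, and stable semantics. If the
language is Taylor, the condition that characterizes tractable constraint
satisfaction, then extension existence and credulous reasoning take time
$2^{O(k\log k)}$ times a polynomial. Every other language needs doubly
exponential dependence on~$k$ unless $\FPT=\Wone$. Under the same assumption,
the exponent $k\log k$ is optimal already for Horn conditions. The algorithm
rests on an unconditional algebraic result: modulo a suitable prime, the
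disjointness matrix of the $k$-ary relations invariant under a fixed finite
Taylor algebra has rank $2^{O(k\log k)}$.
\end{abstract}

\section{Introduction}
Dung's argumentation frameworks~\cite{Dung} select sets of arguments, called
extensions, on the basis of an attack relation. Fichte, Hecher, Mahmood, and
Meier~\cite{FHMM} attach a \emph{rejection condition} (RC) to each argument and
keep an extension only if the conditions of its members are jointly
unsatisfiable. They ask whether rejection is harder than acceptance, where the
conditions must be satisfiable instead. Treewidth makes the difference visible.
At treewidth~$k$, acceptance takes time $2^{O(k)}\cdot\poly(n)$, whereas their
algorithm for propositional RCs with auxiliary variables takes time
$2^{2^{O(k)}}\cdot\poly(n)$.

Their hardness proofs use arbitrary clauses. Which conditions are responsible for
the second exponential? If the conditions come from a tractable language, then
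extension existence is in NP, but this says little about treewidth. Dynamic
programming has to remember, for each choice of arguments, the relation that the
active conditions induce on a bag. Already Horn formulas induce doubly
exponentially many relations.

We show that $2^{O(k\log k)}$ of these relations suffice, for every language on
the tractable side of the dichotomy of Bulatov~\cite{Bulatov} and
Zhuk~\cite{Zhuk}. Such languages are called \emph{Taylor}. They include Horn
clauses, 2-clauses, and linear equations over a finite field.

\begin{theorem}\label{thm:main}
Fix a finite constraint language $\Gamma$ over a finite domain and a semantics
$\sigma\in\{\conf,\adm,\comp,\stab\}$. Consider $\cons_\sigma$ and
$\cred_\sigma$ for frameworks of size~$n$ and treewidth~$k$ with RCs
over~$\Gamma$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Gamma$ is Taylor, both problems can be solved in time
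$2^{O(k\log k)}\cdot\poly(n)$.
\item If $\Gamma$ is not Taylor and $\FPT\neq\Wone$, there is $\varepsilon>0$ such
that neither problem can be solved in time $2^{2^{\varepsilon k}}\cdot\poly(n)$.
\item If $\Gamma$ is the Horn language $\{x\wedge y\to z,\ x,\ \neg x\}$ and
$\FPT\neq\Wone$, neither problem can be solved in time
$2^{k\log k/s(k)}\cdot\poly(n)$ for any computable, nondecreasing, unbounded
function~$s$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{RC language} & \textbf{Upper bound} & \textbf{Excluded unless $\FPT=\Wone$}\\
\midrule
Taylor & $2^{O(k\log k)}$ (Thm.~\ref{thm:ub}) & $2^{o(k\log k)}$ for Horn (Thm.~\ref{thm:horn})\\
not Taylor & $2^{2^{O(k)}}$ (Thm.~\ref{thm:ub}) & $2^{2^{o(k)}}$ for every language (Thm.~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\caption{Dependence on the treewidth $k$ for $\cons_\sigma$ and $\cred_\sigma$
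with $\sigma\in\{\conf,\adm,\comp,\stab\}$ and a fixed finite language. In the
first row, the little-$o$ is effective as in Theorem~\ref{thm:main}(c).}
\label{tab:overview}
\end{table}

\paragraph{Contributions.} Table~\ref{tab:overview} summarizes the classification.
\begin{enumerate}
\item We prove a rank bound for all finite Taylor algebras
(Theorem~\ref{thm:rank}). Modulo a suitable prime, whether two invariant $k$-ary
relations are disjoint is a bilinear form of dimension $2^{O(k\log k)}$. The proof
uses structural facts about minimal Taylor algebras, but neither algorithm for
the CSP dichotomy.
\item We turn the bound into a deterministic algorithm for rejection, which
removes one exponential for every Taylor language.
\item We prove lower bounds from $\FPT\neq\Wone$. The bounds in~\cite{FHMM} assume
the exponential time hypothesis (ETH), a refutation of which was announced in
2026; see~\cite{AfterETH}. Nothing below assumes ETH.
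\end{enumerate}

\paragraph{Related Works.}
The doubly exponential upper bound goes back to Chen's algorithm for quantified
formulas~\cite{Chen04}. ETH-based lower bounds are due to Lampis and
Mitsou~\cite{LM} and to Fichte, Hecher, and Pfandler~\cite{FHP}.
Molter~\cite{Molter} derives running-time lower bounds for other problems from
$\FPT\neq\Wone$. Guarded constraints from a fixed language appear in Chen's
existentially restricted quantified CSP~\cite{Chen09}. Recent work of
Zhuk~\cite{Zhuk26} and Bodirsky~\cite{Bodirsky} gives uniform algorithms that
decide a single Taylor instance, whereas rejection searches among exponentially
many instances. We are not aware of a published bound below $2^{2^{O(k)}}$ for
rejection over all Taylor languages.

We borrow several ideas. Pruning tables by linear algebra is the rank-based
approach of Bodlaender et al.~\cite{BCKN}. The link between disjointness matrices
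and M\"obius functions is used by Lov\'asz and Saks~\cite{LS}.
Lemma~\ref{lem:quot}(a) is a form of Gasch\"utz's factorization for groups;
see~\cite{Brown}. Shrinking an instance by maps that solve a derived instance is
an idea of Mar\'oti~\cite{Maroti}. The Horn lower bound stores information in
derivation orders, as do Geffert and Okhotin~\cite{GO} and Hecher~\cite{Hecher}.

\section{Preliminaries}
We write $[\varphi]$ for $1$ if $\varphi$ holds and for $0$ otherwise.

\paragraph{Abstract Argumentation.}
An \emph{AF} is a finite digraph $(A,R)$ of arguments and attacks. A set
$E\subseteq A$ \emph{defends} $a$ if it attacks every attacker of~$a$. It is
\emph{conflict-free} ($\conf$) if it attacks none of its members. A conflict-free
set is \emph{admissible} ($\adm$) if it defends its members, \emph{complete}
($\comp$) if its members are exactly the arguments it defends, and \emph{stable}
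($\stab$) if it attacks all other arguments. Throughout, $\sigma$ is one of these
four semantics.

\paragraph{Tree Decompositions and Treewidth.}
A \emph{tree decomposition (TD)} of a graph assigns a bag of vertices to each node
of a tree. Every edge lies in some bag, and the bags containing a given vertex
form a nonempty subtree. The \emph{width} is the largest bag size minus one, and
the \emph{treewidth} is the least width of a TD. For treewidth~$k$, a TD of width
at most $2k+1$ can be found in time $2^{O(k)}\cdot\poly(n)$~\cite{Korhonen}.

\paragraph{Constraint Languages.}
A \emph{language} $\Gamma$ is a finite set of relations on a finite set~$D$. A
\emph{polymorphism} is an operation on $D$ that preserves these relations when
applied coordinatewise. The \emph{core} of $\Gamma$ is its restriction to a
smallest image of a unary polymorphism. A set of constraints is satisfiable over
$\Gamma$ iff it is satisfiable over the core, and all unary polymorphisms of the
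core are automorphisms. An operation $c$ is \emph{idempotent} if
$c(x,\dots,x)=x$. It is \emph{cyclic} if its arity is at least two and it is
invariant under cyclic shifts of its arguments. We call $\Gamma$ \emph{Taylor} if
its core has an idempotent cyclic polymorphism.

\begin{proposition}[\cite{BJK,BK}]\label{prop:nontaylor}
If a core $\Gamma$ is not Taylor, there are disjoint nonempty sets
$D_0,D_1\subseteq D$ with the following property. For every Boolean relation
$\rho$, the relation $\bigcup_{b\in\rho}D_{b_1}\times\dots\times D_{b_r}$ is
defined by an existentially quantified conjunction of $\Gamma$-constraints and
equalities, in which elements of $D$ may be used as constants.
\end{proposition}

\paragraph{Taylor Algebras.}
A finite idempotent algebra is \emph{Taylor} if it has a cyclic term operation. It
then has one of every prime arity larger than its size~\cite{BK}. It is
\emph{minimal Taylor} if no proper subclone of its term operations is Taylor. We
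write $\gen{W}$ for the subuniverse generated by~$W$. A subuniverse of a product
is \emph{subdirect} if it projects onto every factor.

Let $B$ be a nonempty subset of an algebra~$D$. It is \emph{$r$-absorbing} if some
$r$-ary term takes values in $B$ whenever at least $r-1$ arguments lie in~$B$. We
call $B$ \emph{central} if $(B\times D)\cup(D\times B)$ is closed under the
operations. For a cyclic operation $c$, we call $B$ an \emph{ideal} if $c$ takes
values in $B$ whenever at least one argument lies in~$B$.

We use the following results of Barto, Brady, Bulatov, Kozik, and Zhuk. The
numbers refer to the April 2021 version of~\cite{BBBKZ}.

\begin{proposition}[\cite{BBBKZ}]\label{prop:mt}
Let $(D,c)$ be minimal Taylor with $c$ cyclic.
\begin{enumerate}[label=(\alph*),nosep]
\item Its subalgebras are minimal Taylor, and its $3$-absorbing subuniverses are
exactly its central subsets (Prop.~5.4, Thm.~5.9).
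\item Every $2$-absorbing subset is an ideal (Thms.~5.5, 5.7).
\item If $\{a\}$ is not central, then for some $b$ the algebra $\gen{a,b}$ has a
quotient that separates $a$ from $b$ and is either an affine module or a
two-element semilattice in which the class of $b$ is the absorbing element
(Thms.~5.9, 5.12, 5.20).
\end{enumerate}
\end{proposition}

\begin{proposition}[\cite{BBBKZ}]\label{prop:simple}
If $T$ is a simple Taylor algebra without a proper $3$-absorbing subuniverse, then
every subdirect subuniverse of a finite power of $T$ is isomorphic to a power
of~$T$.
\end{proposition}
\begin{proof}
Delete coordinates until no binary projection is the graph of a bijection. Suppose
the result is not a full power. By Thms.~3.4 and 4.7 and Prop.~4.8
of~\cite{BBBKZ}, either $T$ is an affine module, or $T^2$ has a proper subdirect
subuniverse that is not the graph of a bijection. In the second case this
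relation is linked, as $T$ is simple, and Cor.~4.5 of~\cite{BBBKZ} gives a proper
$3$-absorbing subuniverse. In the first case our relation is a coset of a
submodule of a power of a simple module. So it projects bijectively onto a
subproduct.
\end{proof}

Two simple observations will be used repeatedly. Let $c$ be cyclic of arity
$2h+1$ and let $B$ be central. The \emph{majority rule} says that
$c(\bar a)\in B$ whenever $h+1$ cyclically consecutive entries of $\bar a$ lie
in~$B$. To see this, pair $\bar a$ with the shift whose $B$-entries cover the
remaining positions. The second observation is the next lemma.

\begin{lemma}\label{lem:reduct}
Let $\ell$ be prime, and let $(D_x,c_x)$ be finitely many algebras of size less
than~$\ell$ with $c_x$ idempotent, cyclic, and $\ell$-ary. Then some $\ell$-ary
term $c'$ in $c$ is cyclic on each $D_x$ and makes each $(D_x,c'_x)$ minimal
Taylor.
\end{lemma}
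\begin{proof}
Among the $\ell$-ary terms that are cyclic on all $D_x$, choose $c'$ so that the
algebras $(D_x,c'_x)$ have the fewest $\ell$-ary term operations in total. If
$(D_x,c'_x)$ is not minimal, some $\ell$-ary term $t$ in $c'$ is cyclic on $D_x$
and generates a proper subclone there. Apply $c'$ to the $\ell$ cyclic shifts
of~$t$. The result is cyclic everywhere and equals $t$ on $D_x$, a contradiction.
\end{proof}

\section{Rejection over a Constraint Language}
We restrict the RCs of~\cite{FHMM} by a language.

\begin{definition}
A \emph{guarded constraint} has the form $g\to\rho(\bar v)$. Here $g$ is a
conjunction of literals over arguments, $\rho\in\Gamma$, and $\bar v$ is a tuple of
auxiliary variables ranging over~$D$. A \emph{$\Gamma$-framework} $G=(A,R,C)$ is an
AF with a finite set $C(a)$ of guarded constraints for each $a\in A$. A set
$E\subseteq A$ \emph{activates} $\rho(\bar v)$ if $(g\to\rho(\bar v))\in C(a)$ for
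some $a\in E$ and $E\models g$. It is a \emph{$\sigma$-extension of $G$} if it is
a $\sigma$-extension of $(A,R)$ and the constraints it activates are
unsatisfiable.
\end{definition}

The problem $\cons_\sigma$ asks whether $G$ has a $\sigma$-extension, and
$\cred_\sigma$ asks whether a given argument lies in one. The \emph{primal graph}
has the arguments and the auxiliary variables as vertices. It has an edge for
each attack, and each guarded constraint in $C(a)$ forms a clique together
with~$a$. The treewidth of $G$ is that of its primal graph. For $D=\{0,1\}$ and
clauses as relations, these are propositional RCs in the sense of~\cite{FHMM}.

\begin{example}
Let the arguments $a$ and $b$ attack each other, and let $c$ be unattacked. Take
the Horn conditions $C(a)=\{p\}$, $C(b)=\{q\}$, and $C(c)=\{p\to r,\ \neg r\}$.
The AF has the stable extensions $\{a,c\}$ and $\{b,c\}$. Only the first activates
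an unsatisfiable set, so only it is a stable extension of~$G$.
\end{example}

\section{A Rank Bound for Disjointness}\label{sec:rank}
Fix a prime $\ell=2h+1$ and an integer $d<\ell$. Coefficients and ranks are taken
over $\mathbb F_\ell$, and constants may depend on $d$ and~$\ell$. A \emph{system}
is a finite family of \emph{sorts} $(D_x)_{x\in X}$ of size at most~$d$, each with
an idempotent cyclic operation $c$ of arity~$\ell$. A relation
$S\subseteq\prod_xD_x$ is \emph{closed} if $c$ preserves it. The empty relation is
closed.

\begin{theorem}\label{thm:rank}
For a system with $k$ sorts, the matrix with entries $[S\cap S'=\emptyset]$,
indexed by closed relations $S$ and $S'$, has rank $(k+1)^{O(k)}$ over
$\mathbb F_\ell$.
\end{theorem}

We argue by induction on~$d$. The case $d=1$ is trivial, so let $d\ge2$. Central
subsets are the main obstacle, and Section~\ref{sec:exp} handles sorts without
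them. Otherwise, a common tuple with a central entry yields an endomorphism of
both relations that makes progress. We test for such endomorphisms by a sum in
which the number of terms affecting $j$ coordinates is only $(k+1)^{O(j)}$. Each
of these terms lowers a potential of size $O(k)$ by $\Omega(j)$.

\subsection{M\"obius Expansions}\label{sec:exp}
Every function $F$ on the subuniverses of a finite algebra has a unique expansion
$F(Q)=\sum_P \widehat F(P)[P\subseteq Q]$ over subuniverses~$P$. We say that $P$
\emph{occurs} in $F$ if $\widehat F(P)\ne0$. This depends only on the values of
$F$ on subuniverses of~$P$. Terms multiply by the rule
$[P\subseteq Q][P'\subseteq Q]=[\gen{P\cup P'}\subseteq Q]$. For any set $J$ of
elements, inclusion--exclusion shows that
\begin{equation}\label{eq:coef}
\text{the coefficient of $P$ in $[Q\cap J=\emptyset]$ is }
\sum_{W\subseteq J,\ \gen W=P}(-1)^{|W|}.
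\end{equation}
Write $\mu(P)$ for the coefficient of $P$ in $[Q=\emptyset]$. It depends only on
the isomorphism type of~$P$. Call $P$ \emph{essential} if $\mu(P)\neq0$. Then
\begin{equation}\label{eq:mob}
[S\cap S'=\emptyset]=\sum_P\mu(P)\,[P\subseteq S]\,[P\subseteq S'].
\end{equation}
The inclusion matrix is unitriangular, so the rank in Theorem~\ref{thm:rank}
equals the number of essential relations.

\begin{example}
For conjunction on $\{0,1\}$, the essential relations are the chains, so the rank
is at least~$k!$. For addition modulo~$2$, an affine subspace of dimension $r$ has
$\mu=\pm\prod_{i=1}^r(2^i-1)$. This is never zero as an integer, but it vanishes
modulo $\ell$ once $r\ge\ell-1$.
\end{example}

An essential relation is \emph{small} if each of its unary projections has fewer
than $d$ elements. By induction, a small relation on $m$ sorts can be specified
with $O(m\log(m+1))$ bits: give its projections, and then its index among the
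essential relations of the resulting system.

\begin{lemma}\label{lem:quot}
Let $P$ be nonempty and essential.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\pi\colon P\to P'$ is a surjective homomorphism, then $P'$ is essential,
and $P$ is generated by essential relations, one in each fibre of~$\pi$.
\item $P$ has no automorphism of order $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fibres are closed by idempotence. For closed $Q\subseteq P$,
\[
[Q=\emptyset]=[\pi(Q)=\emptyset]
=\sum_{E\subseteq P'\text{ closed}}\mu(E)\prod_{e\in E}[Q\cap\pi^{-1}(e)\ne\emptyset].
\]
Each factor expands into the nonempty essential subsets of its fibre. All terms
arising from $E$ lie in $\pi^{-1}(E)$, so $P$ can arise only from $E=P'$.

(b) Such an automorphism $\varphi$ permutes the generating sets $W$ of~$P$. Orbits
of size $\ell$ contribute zero to~\eqref{eq:coef}. An invariant generating set
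contains an element not fixed by~$\varphi$. Let $t$ be the first one in a fixed
order. Then $c(t,\varphi t,\dots,\varphi^{\ell-1}t)$ is fixed by $\varphi$ and is
generated by the non-fixed elements of~$W$. Adding or removing it is a
sign-reversing involution. Hence $\mu(P)=0$.
\end{proof}

Call an essential relation \emph{plain} if each of its unary projections has fewer
than $d$ elements or has no proper $3$-absorbing subuniverse.

\begin{lemma}\label{lem:plain}
A system with $k$ sorts has $(k+1)^{O(k)}$ plain relations.
\end{lemma}
\begin{proof}
Let $P$ be plain and nonempty. For each projection of size $d$, choose a simple
quotient with at least two elements. It has no proper $3$-absorbing subuniverse.
Let $\pi$ map $P$ into the product of these quotients. There are $O(1)$
isomorphism types $T$ among them. By Proposition~\ref{prop:simple}, the image of
$P$ in the factors of type $T$ is isomorphic to some $T^r$. This power is
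essential by Lemma~\ref{lem:quot}(a). So $r<\ell$ by Lemma~\ref{lem:quot}(b), as
otherwise we could rotate $\ell$ of its factors. Thus $|\pi(P)|=O(1)$. The fibres
of $\pi$ have projections of size less than~$d$. By Lemma~\ref{lem:quot}(a), $P$
is generated by $O(1)$ small relations.
\end{proof}

\subsection{Ideals}
Any two ideals of a nonempty closed relation $H$ intersect, so $H$ has a least
ideal $I(H)$. Images and preimages of ideals under surjective homomorphisms are
ideals. Hence projections commute with~$I$. Let $t(H)$ be the lexicographically
first tuple of $I(H)$.

\begin{lemma}\label{lem:ideal}
Let $\emptyset\ne H\subseteq H'$ be closed relations with the same unary
projections. Then every ideal $K$ of $H'$ contains $I(H)$.
\end{lemma}
\begin{proof}
It suffices to show $K\cap H\neq\emptyset$, for then $K\cap H$ is an ideal
of~$H$. We use induction on the number of coordinates, the case of none being
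trivial. Write tuples as $(a,b)$, where $b$ is the last entry, and let $J$ be the
least ideal of the last projection. For $b\in J$ there is $(a,b)\in I(H)$. By
induction, $(a,b'')\in K$ for some~$b''$. Applying $c$ to $(a,b'')$ and $\ell-1$
copies of $(a,b)$ gives $(a,b')\in K$ with $b'\in J$.

Iterating $b\mapsto b'$ yields a cycle $b_1,\dots,b_r,b_{r+1}=b_1$ with $r<\ell$,
where $(a_i,b_i)\in H$ and $(a_i,b_{i+1})\in K$. Consider
\begin{align*}
&c\big((a_1,b_1),\dots,(a_r,b_r),(a_1,b_1),\dots,(a_1,b_1)\big)\in H,\\
&c\big((a_1,b_2),\dots,(a_r,b_1),(a_1,b_1),\dots,(a_1,b_1)\big)\in K.
\end{align*}
The two argument lists agree in the first component and differ by a cyclic shift
in the second. So the results are equal.
\end{proof}

The next lemma lets us pay only for coordinates at which a new value appears. In
it, the algebra may have a unary operation besides~$c$. Generation and occurrence
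then refer to both operations, while ``closed'' and ``small'' refer to $c$ alone.

\begin{lemma}\label{lem:peel}
Let $N$ be a subuniverse of the product of a system. For $i=1,\dots,r$, let
$L_i\subseteq N$ be closed, and let $K_i$ be an ideal of $L_i$ whose unary
projections have fewer than $d$ elements. Suppose $N$ occurs in
$\prod_i[Q\cap K_i\ne\emptyset]$. Then $N$ is generated by nonempty small relations
$P_i\subseteq K_i$ with the following property. Put
\[
H_i=L_i\cap\gen{P_1\cup\dots\cup P_{i-1}},\qquad
Y_i=\{p\mid\pr_pK_i\not\subseteq\pr_pH_i\}.
\]
Then every tuple of $P_i$ agrees with $t(H_i)$ outside~$Y_i$. (If $H_i$ is empty,
then $Y_i$ contains all coordinates.)
\end{lemma}
\begin{proof}
Expand the factors from left to right. At step $i$, the current term vanishes
unless $Q\supseteq P_1\cup\dots\cup P_{i-1}$, so we may assume $Q\supseteq H_i$.
Let $K_i^*$ consist of the tuples of $K_i$ that agree with $t(H_i)$ outside~$Y_i$.

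We claim that $Q$ meets $K_i$ iff it meets $K_i^*$. This is trivial if
$H_i=\emptyset$. Otherwise, if $Q\cap K_i$ is nonempty, it is an ideal of the
closed relation $H_i\cup(Q\cap K_i)$. Outside $Y_i$, this relation has the same
unary projections as~$H_i$. Lemma~\ref{lem:ideal}, applied to these coordinates,
proves the claim.

So we may replace the $i$-th factor by $-\sum\mu(P_i)[P_i\subseteq Q]$, summed
over nonempty closed $P_i\subseteq K_i^*$. Since $N$ occurs in the product, one of
the resulting nonzero terms generates~$N$.
\end{proof}

\subsection{States}
We now fix the system of Theorem~\ref{thm:rank}. Passing to a reduct only adds
rows and columns to the matrix. So by Lemma~\ref{lem:reduct} we may assume that
every sort is minimal Taylor. Call $x$ \emph{bad} if $D_x$ has a proper central
subset, and fix one such subset~$B_x$.

Given nonempty sets $U_x\subseteq D_x$, the \emph{points} are the elements of the
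disjoint union of the~$U_x$. A \emph{map} $g$ consists of functions
$g_x\colon U_x\to U_x$, its \emph{columns}. We also view $g$ as the tuple $(g(p))$
indexed by points. Its \emph{support} $\supp(g)$ is the set of points it moves. For
$S\subseteq\prod_xU_x$, let $\End(S)$ be the set of maps $g$ with
$g(S)\subseteq S$. Put $\omega=d!$, so that $g^\omega$ is a retraction, that is,
$g^\omega\circ g^\omega=g^\omega$.

\begin{definition}
A \emph{state} $\Sigma$ consists of nonempty sets $U_x\subseteq D_x$, an idempotent
cyclic $\ell$-ary operation $c$ on each $U_x$, and for every point $p\in U_x$ a
cyclic $\ell$-ary operation $f_p$ on $U_x$, which need not be idempotent. If
$U_x=D_x$, then $c$ must be the original operation. If moreover $x$ is bad, we
call $x$ \emph{active} and require that $B_x$ is central for each $f_p$ with
$p\in U_x$.

A relation $S\subseteq\prod_xU_x$ \emph{fits} $\Sigma$ if it is closed under $c$
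and $\End(S)$ is closed under the pointwise operation $f=(f_p)$. Let $r(\Sigma)$ be
the rank of the matrix $[S\cap S'=\emptyset]$ on the relations that fit~$\Sigma$.
\end{definition}

Every closed relation fits the \emph{initial state}, in which $U_x=D_x$ and
$f_p=c$. So our task is to bound $r$ for this state.

In any state, put $\delta_p(a)=f_p(a,\dots,a)$, $\nu_p=\delta_p^\omega$, and
$E_p=\nu_p(U_x)$. The operation $o_p=\delta_p^{2\omega-1}\circ f_p$ is idempotent
and cyclic on~$E_p$. So the $(E_p,o_p)$ form a system indexed by points. For $S$
fitting $\Sigma$, the set
\[
M(S)=\End(S)\cap\prod_pE_p
\]
is closed under $o$, and $\nu$ maps $\End(S)$ onto it. At an active $x$, the map
$\nu_p$ preserves $B_x$, and $B_x\cap E_p$ is central for~$o_p$. The
\emph{potential} of $\Sigma$ is
\[
\Psi(\Sigma)=(d^2+1)\sum_x|U_x|+\sum_p|E_p|=O(k).
\]
We use four moves between states.
\begin{enumerate}[label=(M\arabic*)]
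\item \emph{Retract} along a retraction $e\in\End(S)$. Replace $U_x$ by $e_x(U_x)$,
$c$ by $e\circ c$, each remaining $f_p$ by $e\circ f_p$, and $S$ by $e(S)$. The new
relation fits, because an endomorphism $g$ of $e(S)$ extends to the endomorphism
$g\circ e$ of~$S$. If also $e\in\End(S')$, then $e(S)$ meets $e(S')$ iff $S$
meets~$S'$. The potential drops by at least the number of $x$ with $e_x\ne\id$.

\item \emph{Collapse} along a family $\beta$ of functions
$\beta_p\colon E_p\to E_p$ that maps $M(S)$ into itself and is \emph{safe},
meaning that it preserves $B_x\cap E_p$ at all active~$x$. Replace $f_p$ by
$\beta_p(o_p(\nu_pa_1,\dots,\nu_pa_\ell))$. The potential drops by at least the
number of $p$ for which $\beta_p$ is not injective.

\item Replace $f_p$ by $o'_p(\nu_pa_1,\dots,\nu_pa_\ell)$, where $o'$ is the term
in $o$ given by Lemma~\ref{lem:reduct}. This leaves $\nu$ and the potential
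unchanged.

\item The map $\varphi=\nu(\id)$ lies in $\End(S)$ for every fitting~$S$. If
$\varphi$ is a permutation, replace $f_p$ by $f_{\varphi^{-1}(p)}$. Fitting is
preserved because $g\mapsto g\circ\varphi$ permutes $\End(S)$. The potential is
unchanged, and afterwards $\nu(\id)=\id$.
\end{enumerate}

Suppose $\nu(\id)=\id$. We then write $0$ for the tuple $\id$, and also for its
entry $p\in E_p$. The support of a tuple is thus the set of its nonzero entries. A
\emph{polynomial} is a family $(\alpha_p)$ defined by one term in $o$, a variable,
and the constant~$0$. Polynomials fix $0$ and preserve $M(S)$. A state is
\emph{normal} if $\nu(\id)=\id$, every $(E_p,o_p)$ is minimal Taylor, and every
safe polynomial is injective on every~$E_p$.

\begin{lemma}\label{lem:normal}
For every state $\Sigma$ there is a normal state $\Sigma'$ with
$\Psi(\Sigma')\le\Psi(\Sigma)$ and $r(\Sigma)\le r(\Sigma')$.
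\end{lemma}
\begin{proof}
While $\varphi=\nu(\id)$ is not a permutation, retract along $\varphi^\omega$. Then
apply (M4) and (M3). If some safe polynomial is not injective, collapse along it
and start again. The potential drops each time, so the process ends. Each move
depends only on the state and applies to all fitting relations, preserving
disjointness.
\end{proof}

\subsection{Two Tests}
Fix a normal state and two fitting relations $S,S'$. Put $M=M(S)\cap M(S')$. All
operations defined in this subsection depend only on the state. For a set $N$ of
maps, let $X(N)$ be the set of coordinates at which some member of $N$ moves a
point.

\paragraph{The Union Test.}
Call a polynomial \emph{live} if it is given by a term in which the variable
appears. Choose a live polynomial $\epsilon=\epsilon\circ\epsilon$ with the least
total image size, and put $E_p^+=\epsilon_p(E_p)$. For every live $\alpha$, the map
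$\epsilon\alpha$ is injective on each $E_p^+$, since otherwise
$(\epsilon\alpha\epsilon)^\omega$ would have a smaller image. In particular,
\begin{equation}\label{eq:live}
\epsilon_p\alpha_p(a)\ne0\quad\text{and}\quad\alpha_p(a)\neq0
\qquad\text{for all live $\alpha$ and all $a\in E_p^+\setminus\{0\}$.}
\end{equation}
Apply Lemma~\ref{lem:reduct} to the system $(E_p^+,\epsilon\circ o)$, and call the
resulting operation~$o^+$. The set $M^+=M\cap\prod_pE_p^+=\epsilon(M)$ is closed
under~$o^+$. The first test is
\[
Z_1=[\,M^+\text{ has no nonzero element}\,].
\]

\begin{lemma}\label{lem:union}
\begin{enumerate}[label=(\alph*),nosep]
\item On $\prod_pE_p^+$, the support of $o^+(u_1,\dots,u_\ell)$ is
$\bigcup_i\supp(u_i)$.
\item For $u\in\prod_pE_p^+$, the family $\beta(v)=o(v,\dots,v,u)$ is safe, and
$\beta_p$ is not injective for any $p\in\supp(u)$.
\item If $Z_1=1$, then $\{0\}$ is central in $(\pr_pM,o_p)$ for every~$p$.
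\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $|E_p^+|>1$. Then $o^+$ depends on all its arguments. So a unary
operation built from $o^+$, $0$, and at least one occurrence of the variable has
the form $\epsilon\alpha$ with $\alpha$ live. Let $g(a,b)$ be the result of applying
$z\mapsto o^+(z,b,\dots,b)$ to $a$ exactly $\omega$ times. Then
$g(g(a,b),b)=g(a,b)$. By~\eqref{eq:live}, $g(a,0)\ne0$ for $a\ne0$, and
$g(0,b)\ne0$ for $b\ne0$. If $g(a,b)=0$, then $g(0,b)=0$, so $b=0$ and $a=0$. Hence
$E_p^+\setminus\{0\}$ is $2$-absorbing, and it is an ideal by
Proposition~\ref{prop:mt}(b).

(b) Safety is the majority rule. Let $a=u(p)\ne0$. Every element of the
$o_p$-subalgebra $\gen{0,a}$ has the form $\alpha_p(a)$ for a polynomial~$\alpha$.
Its image under $\beta_p$ is the value at $a$ of a live polynomial, so it is
nonzero by~\eqref{eq:live}. Thus $\beta_p$ maps the finite set $\gen{0,a}$ into a
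proper subset of itself.

(c) Otherwise Proposition~\ref{prop:mt}(a),(c) gives $u\in M$ and a quotient of
$\gen{0,a}$, where $a=u(p)$, of one of two kinds. If it is a semilattice, then
$\epsilon_p(a)$ lies in the absorbing class, because $\epsilon$ is live. So
$\epsilon(u)\in M^+$ is nonzero, contradicting $Z_1=1$.

Suppose it is an affine module. Let $L$ be the set of values $\beta_p(a)$ of safe
polynomials~$\beta$. It is closed and contains~$a$. Put $m(x,y,z)=o(x^h,y^h,z)$,
where exponents denote repetition. By the majority rule, applying $m$ to two safe
polynomials and an arbitrary one, in any order, gives a safe polynomial. So $m$
witnesses that $L$ is $3$-absorbing in $\gen{0,a}$. The image of $L$ in the module
is a coset. For $l$ in this coset and any $y$, we have
\[
y=m(y,l,l)+m(l,y,l)+m(l,l,y)-2l,
\]
so the coset is the whole module. Hence some safe $\beta$ sends both $0$ and $a$
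into the class of~$0$. It is not surjective on the quotient, hence not injective
on $\gen{0,a}$. This contradicts normality.
\end{proof}

\begin{lemma}\label{lem:count1}
Let $Y$ be a set of $j$ coordinates. The number of $o^+$-closed sets $N$ with
$X(N)=Y$ that occur in $[Q\text{ has no nonzero element}]$ is $(j+1)^{O(j)}$.
\end{lemma}
\begin{proof}
We may discard all points outside the coordinates in $Y$, leaving at most~$dj$.
For $V\ne\emptyset$, let $K_V$ be the set of elements of $N$ with support~$V$. By
Lemma~\ref{lem:union}(a), the nonempty supports in a closed $Q\subseteq N$ have a
largest member, if there are any. Adding or removing it at the top of a chain
shows that our function equals
\[
\sum_{r\ge0}(-1)^r\sum_{\emptyset\ne V_1\subsetneq\dots\subsetneq V_r}\
\prod_{i=1}^r[Q\cap K_{V_i}\ne\emptyset].
\]
So $N$ occurs in one of these products. Apply Lemma~\ref{lem:peel} with
$K_i=K_{V_i}$ and $L_i=K_1\cup\dots\cup K_i$. Each projection of $K_i$ is $\{0\}$ or
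avoids~$0$, so it has fewer than $d$ elements.

Supports only grow under $o^+$. Hence $\gen{P_1\cup\dots\cup P_i}=L_i$ and
$H_i=L_{i-1}$. A point lies in $Y_i$ only if its projection grows from $L_{i-1}$
to~$L_i$, so $\sum_i|Y_i|\le d^2j$. Also $r\le dj$. Now $N$ is determined by the
sets $Y_i$ and the small relations $\pr_{Y_i}P_i$. These take $O(j\log(j+1))$ bits
in total.
\end{proof}

\paragraph{The Intersection Test.}
Put $\tau(u,v)=o(u^h,v^h,0)$. The polynomial $u\mapsto\tau(u,u)$ is safe, so it is
a permutation. Composing $\tau$ with its inverse, which is one of its powers,
gives an idempotent binary operation~$*$. Define
\[
o^-(u_1,\dots,u_\ell)=o(v_1,\dots,v_\ell),\qquad
v_i=(\cdots(u_i*u_{i+1})*\cdots)*u_{i+\ell-1},
\]
with indices modulo~$\ell$. This operation is idempotent and cyclic. Also put
$\eta(u)=\nu(u^\omega)$, where $u^\omega$ is the power under composition. Both
$o^-$ and $\eta$ preserve~$M$. If $u\in\prod_pE_p$, then $u^\omega$ fixes every
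periodic point of $u$, and therefore
\begin{equation}\label{eq:eta}
\supp(\eta(u))\subseteq\{p\mid p\text{ is not periodic under }u\}\subseteq\supp(u).
\end{equation}

A column $u_x$ is \emph{good} if $u_x(a)=u_x(b)=b$ for some $a\ne b$. A map is
\emph{good} if it has a good column. If $u\in\prod_pE_p$ is good, then so is
$\eta(u)$, with the same $a$ and~$b$, because $b\in E_a$. Note also that a column
is good if it moves some point and all the points it moves are non-periodic.

Consider the subuniverses $N$ of $(\prod_pE_p;o^-,\eta)$. Call $N$ \emph{tame} if,
on $N$, the support of $o^-(u_1,\dots,u_\ell)$ is contained in
$\bigcap_i\supp(u_i)$. Let $\kappa(N)$ be the coefficient of $N$ in
$[Q\text{ has no good element}]$. The second test is the truncated expansion
\[
Z_2=\sum_{N\text{ tame}}\kappa(N)\,[N\subseteq M].
\]

\begin{lemma}\label{lem:test}
The product $Z=Z_1Z_2$ is $0$ or $1$. If $Z=1$, then no $t\in S\cap S'$ has
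$t_x\in B_x$ at an active~$x$.
\end{lemma}
\begin{proof}
Assume $Z_1=1$. By Lemma~\ref{lem:union}(c) and the majority rule,
$\tau(a,0)=\tau(0,a)=0$ on each $\pr_pM$. So every subuniverse of $M$ is tame, and
$Z_2=[M\text{ has no good element}]$.

Suppose such a tuple $t$ exists. The constant map with value $t$ preserves $S$
and~$S'$. Applying $\nu$ to it gives $w\in M$ with $w_x(U_x)\subseteq B_x$. Choose
$w\in M$ with this property and minimal support. The map $\eta(w)$ has the
property too, so by~\eqref{eq:eta} all points moved by $w$ are non-periodic. As
$B_x\ne U_x$, the column $w_x$ moves a point. So $w$ is good, and $Z_2=0$.
\end{proof}

\begin{lemma}\label{lem:count2}
Let $N$ be tame with $\kappa(N)\ne0$. Then $N$ is generated by good maps, and every
good $u\in N$ has a good column at each coordinate at which it moves a point. For
a set $Y$ of $j$ coordinates, there are $(j+1)^{O(j)}$ such $N$ with $X(N)=Y$.
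\end{lemma}
\begin{proof}
By~\eqref{eq:coef}, good maps generate~$N$. Fix a linear order on sets of points in
which larger sets come first. Both operations can only shrink supports. Hence any
generating set of $N$ generates an element $u$ using only members whose supports
contain $\supp(u)$.

\smallskip\noindent\emph{Step 1: Supports.} We claim:
\begin{itemize}
\item[($*$)] If a good map $w$ is generated by elements of $N$ whose supports come
no later than $V$, then $\supp(w)$ comes no later than~$V$.
\end{itemize}
Otherwise, every generating set of $N$ generates these elements, and hence $w$,
without using~$w$. Adding or removing $w$ then cancels all terms
of~\eqref{eq:coef}, contrary to $\kappa(N)\ne0$.

For good $u\in N$, claim ($*$) gives $\supp(\eta(u))=\supp(u)$. By~\eqref{eq:eta},
all points moved by $u$ are non-periodic. This proves the assertion about columns.

Call a subset of $N$ \emph{coherent} if it is $o^-$-closed and consists of good
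maps. For $u_1,\dots,u_\ell$ in a coherent set, the support of their product lies
in $\bigcap_i\supp(u_i)$. By ($*$), it comes no later than the latest
$\supp(u_i)$, so it equals that support. Thus the supports in a coherent set form
a chain, and a product has the smallest support among its arguments.

\smallskip\noindent\emph{Step 2: Nodes and tags.}
A \emph{node} is a pair $(V,L)$ such that $L$ is maximal among the coherent sets
whose members all have support containing $V$, and some member of $L$ has support
exactly~$V$. The members with support $V$ form an ideal $K$ of~$L$. Each
projection of $K$ is $\{0\}$ or avoids~$0$. By idempotence, every good map of $N$
lies in the ideal of some node. So for subuniverses $Q\subseteq N$,
\begin{equation}\label{eq:nodes}
[Q\text{ has no good element}]=\prod_{\text{nodes}}\big(1-[Q\cap K\ne\emptyset]\big).
\end{equation}

For each coordinate $y$ containing a point of $V$, give the node the \emph{tag}
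$(y,\mathcal A)$, where $\mathcal A=\{u_y\mid u\in L\}$. There are only $O(j)$
possible tags. The set $\mathcal A$ is closed and consists of good columns, so
$\{u\in N\mid u_y\in\mathcal A\}$ is coherent. By maximality,
\begin{equation}\label{eq:tag}
L=\{u\in N\mid u_y\in\mathcal A,\ \supp(u)\supseteq V\}.
\end{equation}
Consequently, if distinct nodes $(V,L)$ and $(V',L')$ share a tag, then, say,
$V\subsetneq V'$ and $L'=\{u\in L\mid\supp(u)\supseteq V'\}$.

\smallskip\noindent\emph{Step 3: The nodes form a forest of size $O(j)$.}
Order the nodes by their sets $V$, breaking ties arbitrarily. The \emph{parent} of
a node is the latest earlier node sharing a tag with it, if there is one. Let
$(V,L)$ have parent $(V',L')$ and share the tag $(y,\mathcal A)$ with an earlier
node $(V'',L'')$. By Step~2, $L''\subseteq L'\subseteq L$, so the parent also has
this tag. Hence the nodes with any given tag form a downward path in the forest.

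A node and its parent have different sets of tags. Indeed, take
$p\in V'\setminus V$. All members of $L'$ move $p$, but some member of $L$ does
not. So the parent's tag at the coordinate of $p$ is not a tag of the child.

Therefore every leaf is the last node of a tag path. Every node with exactly one
child is either the last node of a tag path, or its child is the first node of
one. This gives $O(j)$ nodes in total. The ordered forest and the endpoints of all
tag paths can be written with $O(j\log(j+1))$ bits.

\smallskip\noindent\emph{Step 4: Encoding $N$.}
By~\eqref{eq:nodes}, $N$ occurs in the product of the factors
$[Q\cap K\ne\emptyset]$ over some subset of the nodes. List this subset in order as
$(V_i,L_i)$ and apply Lemma~\ref{lem:peel}. Put
$N_i=\gen{P_1\cup\dots\cup P_{i-1}}$, and let $(y,\mathcal A)$ be any tag of the
$i$-th listed node. By ($*$), the chain property, and~\eqref{eq:tag},
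\[
H_i=\{u\in N_i\mid u_y\in\mathcal A\}.
\]
So $H_i$ is determined by the tags and by $P_1,\dots,P_{i-1}$.

Every element of $N$ whose support properly contains $V_i$ lies in~$N_i$. In
particular, if the node has a parent $(V',L')$, then $L'\subseteq H_i$. So $Y_i$
contains no point of a coordinate whose tag is shared with the parent. At
coordinates without a tag, all entries of $P_i$ are zero. It remains to specify
$P_i$ on the set $Y_i'$ of those points of $Y_i$ at whose coordinate a tag path
starts in this node. We have $\sum_i|Y_i'|=O(j)$.

Thus $N$ is determined by the forest with its tags, the chosen subset of nodes,
the sets $Y_i'$, and the small relations $\pr_{Y_i'}P_i$. All this takes
$O(j\log(j+1))$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
Let $r_\psi$ be the largest value of $r(\Sigma)$ over states of potential at
most~$\psi$, and $0$ if there are none. By Lemma~\ref{lem:normal}, it suffices to
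consider normal states. Let $S,S'$ fit a normal state, and put $Q=S\cap S'$.

If $Z=1$, then by Lemma~\ref{lem:test} no projection of $Q$ equals a bad sort. By
Proposition~\ref{prop:mt}(a), every essential relation contained in $Q$ is then
plain. Since $Z\in\{0,1\}$,
\begin{equation}\label{eq:rec}
[Q=\emptyset]=Z\cdot\sum_{P\text{ plain}}\mu(P)[P\subseteq Q]\;+\;(1-Z)\,[Q=\emptyset].
\end{equation}
Multiplying the expansions of $Z_1$ and $Z_2$ writes $Z$ as a linear combination of
terms
\[
[N_1\cup N_2\subseteq\End(S)]\cdot[N_1\cup N_2\subseteq\End(S')],
\]
each of rank at most one. The pair $N_1=N_2=\emptyset$ contributes~$1$. Every
other pair has \emph{weight} $j=|X(N_1)|+|X(N_2)|\ge1$. By Lemmas~\ref{lem:count1}
and~\ref{lem:count2}, there are at most $(k+1)^{\gamma j}$ pairs of weight~$j$, for
a constant~$\gamma$. Together with Lemma~\ref{lem:plain}, this shows that the first
summand of~\eqref{eq:rec} has rank at most $b=(k+1)^{O(k)}$.

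In the second summand, the constant term cancels. Consider a pair of weight
$j\ge1$. Its term is zero unless both $S$ and $S'$ are preserved by
$N_1\cup N_2$. For such relations we make one move, chosen from the pair alone.
\begin{itemize}
\item Suppose $|X(N_1)|\ge j/2$. By Lemma~\ref{lem:union}(a), some $u\in N_1$ moves a
point at every coordinate of $X(N_1)$. Collapse along the family $\beta$ of
Lemma~\ref{lem:union}(b). It preserves $M(S)$ and $M(S')$, since both contain~$u$.
\item Otherwise $|X(N_2)|\ge j/2$. Let $g$ be the composition of all good maps in
$N_2$, in a fixed order. By Lemma~\ref{lem:count2}, $g_x$ is not injective for any
$x\in X(N_2)$. Retract along $g^\omega$.
\end{itemize}
Either move preserves disjointness and lowers the potential by at least $j/2$.
Therefore
\[
r_\psi\le b+\sum_{j\ge1}(k+1)^{\gamma j}\,r_{\psi-\lceil j/2\rceil}.
\]
Induction on $\psi$ gives $r_\psi\le b\cdot(k+1)^{O(\psi)}$. The initial state has
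potential $O(k)$, which proves the theorem.\qed

\medskip
A triangular submatrix with nonzero diagonal has full rank, so we also obtain a
two-families theorem.

\begin{corollary}
Fix a finite Taylor algebra. Let $S_1,S_1',\dots,S_m,S_m'$ be $k$-ary invariant
relations with $S_i\cap S_i'=\emptyset$ for all $i$ and
$S_i\cap S_j'\ne\emptyset$ for all $i<j$. Then $m\le(k+1)^{O(k)}$.
\end{corollary}

\section{Complexity Bounds for Treewidth}
Theorem~\ref{thm:rank} only counts the essential relations. To use it in an
algorithm, we first list them.

\begin{lemma}\label{lem:list}
The essential relations of a system with $k$ sorts can be listed in time
$(k+1)^{O(k)}$.
\end{lemma}
\begin{proof}
Let $P\ne\emptyset$ be essential and $t\in P$. The sum of $(-1)^{|W|}$ over all $W$
with $\gen{W\cup\{t\}}=P$ is zero, as we can add or remove~$t$. Grouping by
$\gen W$ shows that $P=\gen{P'\cup\{t\}}$ for some essential $P'\subsetneq P$.

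Start from $\emptyset$. For each essential $P'$ found and each tuple $t\notin P'$,
make $\gen{P'\cup\{t\}}$ a candidate. Process the candidates by increasing size,
and compute $\mu(P)=-\sum_{P'\subsetneq P}\mu(P')$ from the essential relations
already found. There are $(k+1)^{O(k)}$ candidates, each with at most $d^k$ tuples.
\end{proof}

\begin{theorem}\label{thm:ub}
For every fixed $\Gamma$, the problems $\cons_\sigma$ and $\cred_\sigma$ can be
solved in time $2^{2^{O(k)}}\cdot\poly(n)$. If $\Gamma$ is Taylor, they can be
solved in time $2^{O(k\log k)}\cdot\poly(n)$.
\end{theorem}
\begin{proof}
Replace $\Gamma$ by its core, and compute a binary TD of width $O(k)$.

\emph{Encoding the semantics.} We use a decomposition-guided encoding as
in~\cite{FHMM}. Treat each argument $a$ as a Boolean variable, and add variables
$d_a\leftrightarrow\bigvee_{(b,a)\in R}b$ and
$e_a\leftrightarrow\bigwedge_{(b,a)\in R}d_b$. Evaluate these long definitions along
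the subtree of bags containing $a$, with one partial result per bag. The width
remains $O(k)$. Require $\neg(a\wedge d_a)$ for all~$a$. Add $a\to e_a$ for $\adm$,
$a\leftrightarrow e_a$ for $\comp$, and $a\vee d_a$ for $\stab$. For $\cred_\sigma$,
add the queried argument as a unit clause. Call all these Boolean variables
\emph{switches}. We must decide whether some switch assignment satisfies the
clauses and activates an unsatisfiable set of constraints.

\emph{Dynamic programming.} Refine the TD so that each node is an empty leaf,
introduces or forgets one variable, introduces one clause or guarded constraint,
or joins two equal bags. Make the root bag empty. Fix a node and an assignment to
the switches in its bag. Consider all extensions to the switches below the node
that satisfy the clauses introduced there. Each extension activates some of the
constraints introduced there. Project their solution set onto the auxiliary
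variables of the bag, and let $\mathcal F$ be the family of the resulting
relations.

These families are computed bottom-up. Introducing an auxiliary variable
multiplies each relation by $D$, and forgetting one projects it. Introducing a
switch copies the family, and forgetting one unites two families. A violated
clause empties the family, and an active constraint is intersected with every
member. A join forms all pairwise intersections. The answer is yes iff the family
at the root contains the empty relation. Each family has $2^{2^{O(k)}}$ members,
which proves the first bound.

\emph{Pruning.} Let $\Gamma$ be Taylor, and fix an idempotent cyclic polymorphism
$c$ of odd prime arity $\ell>|D|$. All the relations above are closed under~$c$.
Say that $\mathcal F'\subseteq\mathcal F$ \emph{represents} $\mathcal F$ if every
closed relation that is disjoint from a member of $\mathcal F$ is disjoint from a
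member of~$\mathcal F'$.

Every step above preserves representation. For unions this is immediate. For the
other steps, disjointness of the new relation from a closed $S'$ is equivalent to
disjointness of the old relation from a closed relation. That relation is a
projection of $S'$, or $S'\times D$, or the intersection of $S'$ with the
constraint. At a join, it is the intersection of $S'$ with the other operand, and
we replace the two operands one at a time.

Assign to each $S\in\mathcal F$ the vector $([P\subseteq S])_P$, indexed by the
essential relations on the bag, and keep a subfamily whose vectors form a basis of
their span. By~\eqref{eq:mob}, $[S\cap S'=\emptyset]$ is a linear function of this
vector for each closed~$S'$. If it vanishes on the basis, it vanishes on all
of~$\mathcal F$. So the basis represents~$\mathcal F$. By Theorem~\ref{thm:rank} and
Lemma~\ref{lem:list}, pruning after each step keeps both the size and the time per
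node within $2^{O(k\log k)}$. At the root, representation preserves the presence of
the empty relation.
\end{proof}

\subsection{Matching Lower Bounds under $\FPT\neq\Wone$}
We reduce from the $\Wone$-hard problem of finding a clique of size $q\ge2$ in a
graph with $n_0$ vertices. Both reductions use the same kind of AF. It has one
unattacked argument $a_0$, which carries all conditions, and pairs $x,x'$ of
mutually attacking arguments. Guards mention only the unprimed arguments~$x$. An
extension of the framework must contain $a_0$, since the empty set of constraints
is satisfiable. Every assignment to the $x$'s arises from a stable extension of
the AF, which is also complete, admissible, and conflict-free. So under all four
semantics, both $\cons_\sigma$ and $\cred_\sigma$ for $a_0$ ask whether some
assignment activates an unsatisfiable set.

\begin{theorem}\label{thm:hard}
If $\Gamma$ is not Taylor and $\FPT\ne\Wone$, there is $\varepsilon>0$ such that
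neither $\cons_\sigma$ nor $\cred_\sigma$ can be solved in time
$2^{2^{\varepsilon k}}\cdot\poly(n)$.
\end{theorem}
\begin{proof}
Assume $n_0=2^b$, and put $w=qb$. A block of $w$ bits encodes a list of $q$
vertices. Make one \emph{test} for each two list positions and each ordered pair of
equal or nonadjacent vertices. A word with one block per test is \emph{valid} if
all its blocks are equal and no block has the vertices of its test at the
positions of its test. A valid word exists iff the graph has a $q$-clique.

A nondeterministic automaton with position-dependent transitions and $O(w)$ states
accepts exactly the invalid words. It either checks that some block matches its
test, or remembers an index and a bit and finds a different bit at that index in
the next block. Use one argument $x$ per position of the word. Encode the state at
each position by $O(\log w)$ Boolean auxiliary variables. Exclude each illegal
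transition by a clause, guarded by the literal for the bit that is read. Unguarded
clauses enforce the initial and accepting states. The active clauses are
unsatisfiable iff the word is valid. Using fresh variables, split all clauses into
clauses on exactly three distinct variables, keeping their guards. Following the
word gives a TD of width $O(\log w)$.

It remains to pass to~$\Gamma$. Add a variable $z_a$ for each element $a$ of the
core. For every tuple $(a_1,\dots,a_r)$ of every relation $\rho$ of the core, add
the unguarded constraint $\rho(z_{a_1},\dots,z_{a_r})$. Replace each clause by its
definition from Proposition~\ref{prop:nontaylor}, with fresh quantified variables,
with $z_a$ in place of the constant~$a$, and with the guard of the clause. Remove
equalities by identifying variables. This never identifies two of the three free
variables, or one of them with some $z_a$, because the defined relation forces no
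such equality. It also never identifies $z_a$ with $z_{a'}$ for $a\ne a'$, because
the relation is nonempty.

Any solution can be mapped into the core, where $a\mapsto z_a$ is an automorphism.
Composing with its inverse gives a solution with $z_a=a$. So the active
constraints are satisfiable iff the active clauses are. The framework has
polynomial size and treewidth $k\le\gamma\log_2 w$, where $\gamma$ depends only
on~$\Gamma$. For $\varepsilon=1/(2\gamma)$ we get
$2^{2^{\varepsilon k}}\le2^{\sqrt{qb}}\le2^q n_0$. The assumed algorithm would put
\textsc{Clique} in $\FPT$.
\end{proof}

\begin{theorem}\label{thm:horn}
Let $\Gamma=\{x\wedge y\to z,\ x,\ \neg x\}$, and let $s$ be computable,
nondecreasing, and unbounded. If $\FPT\ne\Wone$, neither $\cons_\sigma$ nor
$\cred_\sigma$ can be solved in time $2^{k\log k/s(k)}\cdot\poly(n)$.
\end{theorem}
\begin{proof}
Let $m\ge3$ be least with $(m-1)!\ge n_0$. A \emph{tour} is an ordering
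$z_0=0,z_1,\dots,z_{m-1}$ of $\{0,\dots,m-1\}$. A partial function $f$
\emph{follows} the tour if $f(z_r)=z_{r+1}$ for all $r<m-1$. Fix a surjection from
the tours onto the vertices. Make one test for each two positions $i<i'$ in
$\{1,\dots,q\}$ and each pair of tours representing equal or nonadjacent vertices.
The number $L$ of tests is polynomial.

For $t\le L+1$ and $i\le q$, the arguments encode a partial function $f_{t,i}$ on
$\{0,\dots,m-1\}$, using $\lceil\log_2m\rceil$ arguments per value. For $t\le L$,
write $f=f_{t,i}$ and $f'=f_{t+1,i}$, and use fresh atoms $u_z,v_z$ with the rules
\[
u_0,\qquad u_z\to v_{f(z)},\qquad u_z\wedge v_{f'(z)}\to u_{f'(z)}.
\]
Each possible value of $f(z)$ or $f'(z)$ gives one rule, guarded by the literals
that encode this value.

All atoms $u_z$ are derivable iff $f$ and $f'$ follow the same tour. The ``if''
direction is clear. Conversely, the derived atoms $u_z$ always form an initial
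segment of the $f$-orbit of~$0$. So if all are derived, then $f$ follows a tour and
they are derived in its order. For each $r\ge1$ there is then $r'<r$ with
$f'(z_{r'})=z_r$. Since $f'$ is a function, induction on $r$ gives $r'=r-1$.

For the $t$-th test, add an atom $g_t$. Guarded facts derive $g_t$ if $f_{t,i}$ or
$f_{t,i'}$ has, at some non-final element of the respective tour of the test, a
value other than its successor. Finally, use a chain of fresh atoms to form the
conjunction of all atoms $u_z$ and $g_t$, in order of~$t$, and negate the last
atom of the chain. The active constraints are unsatisfiable iff all these atoms
are derivable. This holds iff the functions $f_{t,i}$ follow one tour for each~$i$
and these tours represent a $q$-clique.

A TD needs the atoms for two consecutive values of $t$, and the arguments for one
function value at a time. So the treewidth is at most some $K=O(qm)$. As
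$m\log m=O(\log n_0)$, we have $K\log K=O(q\log q\cdot\log n_0)$. Once $n_0$ exceeds
a computable function of~$q$, it follows that $k\log k/s(k)=O(\log n_0)$ for all
$k\le K$, with a constant independent of~$q$. The assumed algorithm then runs in
polynomial time. Smaller graphs are solved by brute force. So \textsc{Clique}
would be in $\FPT$.
\end{proof}

Theorems~\ref{thm:ub}, \ref{thm:hard}, and~\ref{thm:horn} together prove
Theorem~\ref{thm:main}.

\section{Conclusion and Future Work}
Assuming $\FPT\ne\Wone$, rejection over a fixed finite language costs a second
exponential in the treewidth exactly when the language is not Taylor. For every
Taylor language, the exponent exceeds the $O(k)$ of acceptance by at most a
logarithmic factor, and Horn conditions need this factor.

We do not determine which Taylor languages admit $2^{O(k)}$. A natural guess is
that Horn clauses are the only obstruction. Our constants also grow quickly with
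the domain size, and we have not tried to optimize them. Semi-stable and stage
semantics, and conditions given by logic programs, lie outside our classification.
Finally, the algorithm uses only the rank of the disjointness matrix, so
Theorem~\ref{thm:rank} may help with other problems that choose constraints in
order to make an instance unsatisfiable.

\end{document}
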